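# On the consistency of the augmented estimator of average treatment effects with right-censoring and competing risks: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozenne, Scheike, Stærk and Gerds gave three conditions, each of which makes an augmented inverse probability weighted estimator of the average treatment effect consistent under right-censoring and competing risks. We give a short proof of their theorem. The error of one subject's contribution is the integral of a residual with respect to a weight. Residual and weight can be taken to be independent, so the bias is the integral of the mean residual with respect to the mean weight. Both means are explicit, and the three conditions can be read off. The argument uses the product rule and Fubini's theorem. It needs no martingale theory and no prior result on double robustness.

## 1 Introduction

In an observational study with a time to event outcome, the response under a given treatment can be missing for two reasons: the subject received the other treatment, or follow-up ended too early. Augmented inverse probability weighting corrects for both by combining working models for the treatment, the censoring and the outcome (Robins and Rotnitzky, 1992; van der Laan and Robins, 2003). Ozenne et al. (2020) constructed such an estimator for a difference of absolute risks in the presence of competing risks. Their Theorem 1 lists three combinations of correct models under which it is consistent.

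This article concerns the proof of that theorem. The original proof has two branches. If the censoring model is correct, a martingale argument reduces the claim to the double robustness of the estimator for uncensored data. If it is not, the working censoring martingale is split into a true martingale and a drift, which are treated separately. We replace both branches by one use of independence.

Several other proofs of double robustness under censoring are available. Rubin and van der Laan (2007) calculate the conditional mean of the augmented outcome directly, for continuous times. Sandqvist (2024, Theorem 2.1) and Fang and Li (2026, equation (7)) express its bias as an integrated product of two model errors. Westling et al. (2024) obtain a product remainder for treatment-specific survival curves. Our bias formula is of the same kind and we do not claim it as new. We also borrow two devices, though we assume no result about them. The first is the identity of Robins and Rotnitzky (1992) that links the censoring weight to the censoring martingale; see Baer et al. (2025) for pathwise versions. The second is to regard treatment as the first stage of a monotone missingness process, as do Bai et al. (2013), who write the estimator as the outcome plus a treatment term and a censoring term. Our contribution is to write these two terms as one integral whose integrand and integrator are independent, so that its mean requires no further calculation.

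Section 2 fixes the setting and Section 3 recalls the estimator. The theorem is stated and proved in Section 4, and Section 5 compares the proof with earlier ones. The appendix treats the replacement of estimated nuisance parameters by their limits, a step that the original proof takes for granted.

## 2 Competing risk setting

### 2.1 Notation and parameter of interest

The setting is that of Ozenne et al. (2020). A subject has covariates $W\in\mathcal W\subset\mathbb R^d$, a treatment $A\in\{0,1\}$, an event time $T>0$ with cause $\Delta\in\{1,2\}$, and a censoring time $C>0$. The data are $n$ independent copies $O_i$ of $O=(\tilde T,\tilde\Delta,A,W)$, where $\tilde T=T\wedge C$ and $\tilde\Delta=\Delta 1\{T\le C\}$. Given $(A,W)$, the pair $(T,\Delta)$ is independent of $C$. For a fixed horizon $\tau$, we have $\mathrm P(C>\tau|A,W)>\epsilon>0$.

The outcome is $Y=1\{T\le\tau,\Delta=1\}$, and the target is $\Psi=\mathrm E[Y^1-Y^0]$, where $Y^a$ is the potential outcome under treatment $a$. It is assumed that $Y=Y^A$, that $Y^a$ and $A$ are independent given $W$, and that $\mathrm P(A=a|W)>0$ for $a=0,1$.

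### 2.2 Modeling

The nuisance parameters are

$$
\begin{aligned}
F_1(t|a,w)&=\mathrm P(T\le t,\Delta=1|A=a,W=w), & S(t|a,w)&=\mathrm P(T>t|A=a,W=w),\\
G(t|a,w)&=\mathrm P(C>t|A=a,W=w), & \pi_a(w)&=\mathrm P(A=a|W=w).
\end{aligned}
$$

Since $\mathrm E[Y^a|W]=\mathrm E[Y|A=a,W]$, we have

$$
\Psi=\mathrm E[F_1(\tau|1,W)-F_1(\tau|0,W)].\tag{1}
$$

Working models provide estimators $\hat F_1,\hat S,\hat G,\hat\pi_a$ and an estimated cumulative censoring hazard $\hat\Lambda$. Their large sample limits, which may be wrong, are marked with a star. Ozenne et al. use Cox and logistic regression. We need only the following features of these models, for all $a$ and $w$:

- $\pi_a^*>0$, and $F_1^*$ is a sub-distribution function with $F_1^*(0)=0$.
- $S^*$ and $G^*$ are survival functions, equal to one at $0$ and positive at $\tau$.
- $\Lambda^*$ is the cumulative hazard of $G^*$. That is, $\mathrm dG^*(t)=-G^*(t-)\,\mathrm d\Lambda^*(t)$, or equivalently

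$$
\mathrm d(1/G^*)=\mathrm d\Lambda^*/G^*.\tag{2}
$$

Ozenne et al. work in continuous time, writing survival functions as exponentials of negative cumulative hazards. For us it suffices that one of $S$ and $G^*$ is continuous, so that almost surely $G^*$ does not jump at $T$. Remark 2 covers ties.

## 3 Estimator for the average treatment effect

### 3.1 Right-censored data

Omitting the arguments $(a,W)$, put

$$
\hat Q(t)=\frac{\hat F_1(\tau)-\hat F_1(t)}{\hat S(t)},\qquad
\hat M(t)=1\{\tilde T\le t,\tilde\Delta=0\}-\hat\Lambda(t\wedge\tilde T),\qquad
\hat\omega=\frac{1\{A=a\}}{\hat\pi_a}.
$$

The contribution of a subject to the estimated risk under treatment $a$ is

$$
\hat h_a(O)=\hat\omega\,\frac{Y1\{T\le C\}}{\hat G(T)}-(\hat\omega-1)\hat F_1(\tau)+\hat\omega\int_{(0,\tau]}\frac{\hat Q}{\hat G}\,\mathrm d\hat M.\tag{3}
$$

Here and below, a term with the factor $Y$ is zero when $Y=0$. The estimator called AIPTW,AIPCW in Ozenne et al. (2020, equation (9)) is

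$$
\hat\Psi=\frac1n\sum_{i=1}^n\hat h(O_i),\qquad \hat h=\hat h_1-\hat h_0.
$$

We write $Q^*,M^*,\omega^*,h_a^*,h^*$ for the same expressions formed with the limits. Note that $Q^*(0)=F_1^*(\tau)$.

### 3.2 Large sample limit

Ozenne et al. identify the limit of $\hat\Psi$ with $\mathrm E[h^*]$ and then prove that this expectation equals $\Psi$. We prove the theorem in this sense using Section 2 alone.

To justify the passage to the limit as well, two points have to be made precise. Let $\mathcal W_k$ be the set of $w$ with $|w|\le k$ at which $\pi_a^*$, $S^*(\tau)$ and $G^*(\tau)$ are at least $1/k$ for both values of $a$. These sets increase to $\mathcal W$.

**(U)** For each $k$, the nuisance estimators converge in probability to their limits, uniformly over $t\le\tau$, $a\in\{0,1\}$ and $w\in\mathcal W_k$.

**(N)** Extreme covariate values are negligible: $B_{n,k}=n^{-1}\sum_i\hat h(O_i)1\{W_i\notin\mathcal W_k\}$ satisfies $\lim_k\limsup_n\mathrm P(|B_{n,k}|>\eta)=0$ for every $\eta>0$.

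Condition (U) is all we retain of the $\sqrt n$-expansions that Ozenne et al. assume without naming a norm. Condition (N) is automatic for Cox and logistic models with bounded covariates, where $B_{n,k}=0$ for large $k$. By Markov's inequality it also holds if there is an integrable function $b$ such that, with probability tending to one, $|\hat h(O_i)|\le b(O_i)$ for all $i\le n$.

Nothing is lost by (N). Given (U) and the hypotheses of the theorem, it is *necessary* for consistency (Appendix A). Appendix B shows that it cannot be omitted.

## 4 Consistency

**Theorem 1** (Ozenne et al., 2020). *In the setting of Section 2, suppose that one of the following holds for all $s\in[0,\tau]$, both values of $a$ and almost all $w$:*

1. $G^*(s|a,w)=G(s|a,w)$ *and* $F_1^*(\tau|a,w)=F_1(\tau|a,w)$;
2. $G^*(s|a,w)=G(s|a,w)$ *and* $\pi_a^*(w)=\pi_a(w)$;
3. $F_1^*(s|a,w)=F_1(s|a,w)$ *and* $S^*(s|a,w)=S(s|a,w)$.

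*Then almost surely*

$$
\mathrm E[h_a^*|W]=F_1(\tau|a,W),\qquad a=0,1,\tag{4}
$$

*and, with the passage to the limit understood as in Section 3.2, $\hat\Psi$ is consistent for $\Psi$.*

**Proof.** Fix $a$ and condition on $W=w$. When $A\ne a$, the variable $h_a^*$ does not involve $(T,\Delta,C)$. Its law is therefore unchanged if we draw $A$, $(T,\Delta)$ and $C$ *independently*, the last two from their laws given $(A,W)=(a,w)$. We do so.

For $0\le t\le\tau$, define a residual and a weight,

$$
R(t)=1\{T>t\}\,\{Y-Q^*(t)\},\qquad V(t)=\frac{1\{A=a,\ C>t\}}{\pi_a^*\,G^*(t)},\qquad V(0-)=1.
$$

They are independent, because $R$ is a function of $(T,\Delta)$ and $V$ is a function of $(A,C)$. Their means are

$$
r(t)=F_1(\tau)-F_1(t)-S(t)Q^*(t),\qquad v(t)=\frac{\pi_a\,G(t)}{\pi_a^*\,G^*(t)},\qquad v(0-)=1.
$$

The measure $\mathrm dV$ has mass $\omega^*-1$ at zero. On $(0,\tau]$, the product rule and (2) give

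$$
1\{T>t\}\,\mathrm dV=\frac{\omega^*1\{T>t\}}{G^*}\Big[1\{C\ge t\}\,\mathrm d\Lambda^*-\mathrm d1\{C\le t\}\Big]=-\frac{\omega^*}{G^*}\,\mathrm dM^*,
$$

as $\Lambda^*$ does not jump at $T$. So the last two terms of $h_a^*$ in (3) add up to $-\int_{[0,\tau]}1\{T>t\}Q^*\,\mathrm dV$. The first term is $YV(T-)=Y+\int_{[0,\tau]}1\{T>t\}Y\,\mathrm dV$, since $Y=1$ implies $T\le\tau$. Hence

$$
h_a^*-Y=\int_{[0,\tau]}R\,\mathrm dV.\tag{5}
$$

Both $|R|$ and the total variation of $V$ are bounded by constants, so Fubini's theorem applies. Averaging over $(T,\Delta)$ replaces $R$ by $r$. Averaging over $(A,C)$ then replaces $\mathrm dV$ by its mean measure, which is $\mathrm dv$ because it gives mass $v(t)-1$ to each interval $[0,t]$. Thus

$$
\mathrm E[h_a^*|W=w]-F_1(\tau|a,w)=\int_{[0,\tau]}r\,\mathrm dv.\tag{6}
$$

The integral vanishes under each of the three conditions:

1. $v$ is constant on $[0,\tau]$, so $\mathrm dv$ is concentrated at zero, and $r(0)=F_1(\tau)-F_1^*(\tau)=0$.
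2. $v\equiv1$, so $\mathrm dv=0$.
3. $r\equiv0$.

This proves (4). By (1), the large sample limit of $\hat\Psi$ is then $\Psi$. Appendix A verifies the convergence under (U) and (N). $\square$

**Remark 1.** Formula (6) holds whether or not any model is correct. The atom at zero contributes $(\pi_a/\pi_a^*-1)\{F_1(\tau)-F_1^*(\tau)\}$, the familiar bias for uncensored data. The integral over $(0,\tau]$ is $\pi_a/\pi_a^*$ times the censoring bias of Sandqvist (2024) and Fang and Li (2026), specialized to our outcome.

**Remark 2.** The absence of a jump of $G^*$ at $T$ served only to match (3) with (5). If ties are possible, one uses $\hat G(T-)$ in (3) and the at-risk indicator $1\{T>t,\,C\ge t\}$ in $\hat M$, as in Baer et al. (2025). The same proof then gives (4)–(6) for arbitrary event and censoring distributions.

## 5 Discussion

The proof of Ozenne et al. (2020, Appendix B) rests on five ingredients:

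- the martingale property of integrals with respect to the censoring martingale;
- the unbiasedness of inverse probability of censoring weighting;
- the double robustness of the estimator for uncensored data, which is quoted;
- a decomposition of $M^*$ into a martingale and a drift, written with hazard densities;
- the Robins–Rotnitzky identity.

Only the last remains here, as the product rule for $V$. The three conditions enter after all calculations are finished.

The saving comes from keeping $V$ intact as the integrator. The process $M^*$ involves both $T$ and $C$, and martingale proofs find its mean by comparing $\Lambda^*$ with the true censoring hazard. Their integrand contains the future value $Y$, so they must also enlarge the filtration, as Fang and Li (2026, Appendix A.2) do explicitly. Once the factor $1\{T>t\}$ is moved into the integrand, the integrator is an indicator divided by a non-random function. Its mean is immediate, and the true censoring hazard never appears.

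Avoiding martingales is not new in itself. The direct calculation of Rubin and van der Laan (2007) does so, but it evaluates the terms of the augmented outcome separately and then recombines them. It also handles censoring only, so a second argument is needed for the treatment. Westling et al. (2024) handle both, using the Duhamel equation for product integrals and a different representation of the estimator. The equivalence of the two representations is a separate theorem (Baer et al., 2025, Theorem 4). None of these steps is needed to pass from (5) to (6).

The argument relies on independence of $(T,\Delta)$ and $C$ given baseline variables, which is the assumption of Theorem 1. It does not cover censoring that depends on time-varying covariates, for which we refer to Sandqvist (2024). We have not considered the asymptotic distribution of the estimator.

## Appendix

### A Passage to the limit

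Assume (U) and (4). We show that $\hat\Psi$ is consistent if and only if (N) holds.

Fix $k$, and let $\|\cdot\|$ be the supremum over $t\le\tau$, $a\in\{0,1\}$ and $w\in\mathcal W_k$. Put $\hat H=\hat Q/\hat G$ and $H^*=Q^*/G^*$. On $\mathcal W_k$ all limiting denominators are at least $1/k$. By (U), therefore, $1/\hat\pi_a$, $1/\hat G$ and $\hat H$ converge in probability in this norm.

Equation (2) gives $\|\Lambda^*\|\le k$. The function $H^*$ is a product of three nonnegative monotone functions bounded by $1$, $k$ and $k$, so it is bounded by $k^2$ and has total variation at most $3k^2$. For $W\in\mathcal W_k$, integration by parts in the last integral below gives

$$
\begin{aligned}
\Big|\int_{(0,\tau]}\hat H\,\mathrm d\hat M-\int_{(0,\tau]}H^*\,\mathrm dM^*\Big|
&=\Big|\int_{(0,\tau]}(\hat H-H^*)\,\mathrm d\hat M-\int_{(0,\tilde T\wedge\tau]}H^*\,\mathrm d(\hat\Lambda-\Lambda^*)\Big|\\
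&\le\|\hat H-H^*\|\,(1+\|\hat\Lambda\|)+4k^2\|\hat\Lambda-\Lambda^*\|=o_P(1).
\end{aligned}
$$

Hence $\hat h-h^*$ tends to zero in probability, uniformly over observations with $W\in\mathcal W_k$. On such observations $h^*$ is bounded, so the law of large numbers gives

$$
\hat\Psi=B_{n,k}+\mathrm E\big[h^*1\{W\in\mathcal W_k\}\big]+o_P(1).
$$

By (4) and (1), the expectation differs from $\Psi$ by at most $\mathrm P(W\notin\mathcal W_k)$. Therefore

$$
\big|(\hat\Psi-\Psi)-B_{n,k}\big|\le\mathrm P(W\notin\mathcal W_k)+o_P(1).
$$

Letting $n\to\infty$ and then $k\to\infty$ proves both directions of the equivalence. $\square$

### B A condition on extreme weights is needed

Let $W$ be standard logistic, $A$ Bernoulli$(1/2)$ and $T$ exponential with median $\tau$, all independent. Let $\Delta=1$, and let there be no censoring. Take non-random nuisance estimators: the true $F_1$, $S$ and $G$, and the wrong propensity $\hat\pi_1(w)=1-\hat\pi_0(w)=1/(1+e^{-w})$. They are asymptotically linear with influence function zero, and (U) and conditions 1 and 3 hold.

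The variable $Z=\hat\pi_1(W)$ is uniform on $(0,1)$, and $\hat\Psi$ is an average of independent copies of

$$
h^*=\Big(Y-\frac12\Big)\Big(\frac AZ-\frac{1-A}{1-Z}\Big).
$$

For $x\ge1/2$ we have $x\,\mathrm P(|h^*|>x)=1/2$. Averages of independent copies of a variable $X$ can converge in probability to a constant only if $x\,\mathrm P(|X|>x)\to0$ (Feller, 1971, Section VII.7). So $\hat\Psi$ is inconsistent. A condition such as (N) is thus implicit in the original statement of Theorem 1.
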